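# How Much Search Is a Vote Worth? The Exact Exponent for Plurality Teams on Uniform Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much search game-playing agents can save by voting. The games are win/lose trees with a fixed branching factor $b$ and $N$ leaves. Agents learn about a game only by inspecting leaves, and they may run arbitrary, different programs with independent random bits. Suppose that $n$ agents vote by plurality and must win every winnable game with probability $0.99$. We prove that the best such team needs a factor of $(\log n)^{\gamma_b+o(1)}$ less search per agent than the best single agent, where $\gamma_b$ is explicit and $\gamma_2\approx 0.507$. This law holds until $\log n$ reaches $\sqrt N$, after which the search per agent stays at $N^{1/2+o(1)}$. The proof shows that the complete $b$-ary AND-OR tree has threshold degree $N^{1/2-o(1)}$ for every fixed $b$. We also prove weaker limits for correlated agents, covering standard ranked voting rules on Pearl's random games and all anonymous rules on worst-case games.

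## 1 Introduction

A simple way to strengthen a game-playing program is to run several versions of it and let them vote on each move. The method has worked in shogi [13] and in Go [11, 21], and experiments have compared it with giving a single program more time [22].

Jiang, Marcolino, Procaccia, Sandholm, Shah and Tambe [7] gave an explanation of its success. In their model an agent first acquires a biased view of the moves and then votes by a randomized procedure. They prove that copies of one agent keep making mistakes, while a growing team of diverse agents becomes almost always right. The second conclusion rests on an assumption: in every position, the noise favors the best move by a constant margin. Their discussion raises two difficulties. The agents they generated may fall short of the ideal diverse team, and their model treats positions separately, whereas a game can be lost by a single bad move.

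These difficulties lead to a question that a noise model cannot answer. Suppose that agents err because their search is limited, and that we may diversify them in any way we like. *How weak can the members of a winning team be, and how many of them are needed?*

For one agent the answer is classical. On a $b$-ary tree of depth $d$, randomized alpha-beta search inspects $O(\lambda^d)$ leaves in expectation, where

$$\lambda=\frac{b-1+\sqrt{b^2+14b+1}}{4}.$$

Saks and Wigderson [17] proved this optimal, and Santha [18] extended the lower bound to algorithms that may err. One agent can simulate a team of $n$, so voting saves at most a factor of order $n$. We know of no earlier work that determines the actual saving.

### 1.1 Our Approach and Results

We give each agent a budget of leaf inspections per move and make no assumption about its errors. Success means winning the whole game against every opponent. Let

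$$\gamma=\gamma_b=2\log_b\lambda-1 .$$

This number lies in $(0,1)$. For example, $\gamma_2\approx0.507$, $\gamma_{81}\approx0.700$ and $\gamma_{361}\approx0.767$.

**Theorem 2 (informal).** *Fix $b\ge2$ and let $N=b^d$. For a plurality team of at most $n$ independently randomized agents, the least budget that suffices to win every winnable game with probability $0.99$ is*

$$\frac{\lambda^d}{\min\{\log n,\sqrt N\}^{\gamma+o(1)}}.$$

So ideal diverse teams exist: agents far too weak to solve the game can vote their way to nearly perfect play. The price is high, since saving a factor $s$ in search takes $\exp(s^{1/\gamma+o(1)})$ agents. The team that attains the bound has the two-stage form proposed in [7]. Each member's bias is an opening repertoire, and its randomized procedure is alpha-beta search.

The main work is the lower bound, which must cover every possible choice of programs. We show that a winning team yields a low-degree polynomial whose sign is the value of a smaller game, and then prove that no such polynomial exists (Theorem 1). For $b=2$ the second step is well known, because the binary tree contains a formula for parity (see [10]). For general $b$, the closest result we know is Sherstov's bound for AND-OR trees of constant depth [20]. Composing that bound with itself gives an exponent that approaches $1/2$ only as $b\to\infty$. We obtain the exponent $1/2$ for every fixed $b$.

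Two further results allow the agents to share randomness. On Pearl's random games, standard ranked and weighted voting rules save at most a polylogarithmic factor (Theorem 3, which uses a recent preprint [14]). On worst-case games, no anonymous rule saves more than $2^{O(\sqrt{\log n})}$ (Theorem 4).

## 2 Background

Throughout, $b\ge2$ is fixed, logarithms are binary, and unspecified constants depend only on $b$. We use the facts that $\lambda^2=\frac{b-1}{2}\lambda+b$ and $\frac{b+1}{2}<\lambda<b$.

**Games.** A game of depth $d$ is a labeling $x\in\{0,1\}^N$ of the $N=b^d$ leaves of the complete $b$-ary tree. The *value* of a leaf is its label, and the value of an internal node is the NAND of its children's values. Value $1$ means that the player to move can force a win. A move is *winning* if it leads to a node of value $0$. We write $T_d(x)$ for the value of the root, and call the game *winnable* if $T_d(x)=1$.

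**Solution trees.** A solution tree contains the root, one child of value $0$ below each of its internal nodes of value $1$, and all children below each of its internal nodes of value $0$. The labels of its leaves determine the root's value. If the depth $j$ is even, a solution tree has $w=b^{j/2}$ leaves, all labeled with the root's value. For each root value there are then at most $b^{2w}$ possible shapes.

**Alpha-beta search.** The randomized version evaluates children recursively in random order and stops at the first child of value $0$. It evaluates a node of height $h$ with at most $2\lambda^h$ inspections in expectation, and finds a winning move if there is one [17].

**Random games.** Let $\xi\in(\frac12,1)$ solve $\xi=1-\xi^b$. In Pearl's model [15], leaves are labeled $1$ independently with probability $\xi$, so every node has value $1$ with probability $\xi$. Alpha-beta search then inspects $\kappa^d$ leaves in expectation, where

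$$\kappa=1+\xi+\dots+\xi^{b-1}=\frac{\xi}{1-\xi}.$$

**Voting rules.** A vote is a ranking of the $b$ moves.

- *Plurality* selects a move ranked first by the most agents, breaking ties uniformly at random.
- A rule is *anonymous* if its output distribution depends only on the multiset of votes.
- A rule is *$J$-linear* if its output distribution depends only on the signs (negative, zero or positive) of $J$ sums $\sum_i\phi_{i,r}(\text{vote of }i)$, $r=1,\dots,J$. The $\phi_{i,r}$ are arbitrary real functions.

The last family is a weighted form of the generalized scoring rules [23]. With $J$ depending only on $b$, it contains all positional scoring rules and the Bucklin, Copeland, maximin and Kemeny rules, with arbitrary weights on the agents.

### 2.1 Polynomials

For a Boolean function $f$, let $\sigma_f=2f-1$. The *threshold degree* $\deg_\pm(f)$ is the least degree of a real polynomial $p$ with $\sigma_f\,p>0$ on every input. Parity on $m$ bits has threshold degree $m$ [12]. We write $D_k=\deg_\pm(T_k)$.

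A *projection* of a function is obtained by substituting constants or literals for its variables. Replacing every leaf by $b$ copies of its negation shows that $T_k$ is a projection of $T_{k+1}$. Hence $D_k$ is nondecreasing.

We use three known results.

**Fact 1** ([1, Theorem 6]). *A polynomial that approximates a read-once AND/OR/NOT formula on $m$ variables within $1/3$ on every input has degree $\Omega(\sqrt m)$.*

**Fact 2** ([14]; used only for Theorem 3). *If $p$ has degree at most $t$ on the $m$-dimensional Boolean cube, where $1\le t\le m$, then $\mathbb I[p\ge0]$ has average sensitivity at most $8t\sqrt m$ under the uniform distribution.*

**Fact 3** ([2]; used only for Theorem 4). *Suppose that $t\ge2$ parties wish to compute $\bigoplus_{i=1}^m\bigwedge_{r=1}^t u_{ir}$, and party $r$ sees all bits except $u_{1r},\dots,u_{mr}$. Every public-coin protocol with error at most $1/3$ communicates $\Omega(m/4^t)$ bits.*

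## 3 Theoretical Results

An *agent with budget $Q$* is a randomized algorithm with no advance knowledge of the labels. At each of its team's turns, it adaptively inspects at most $Q$ leaves and casts a vote. Agents do not communicate while searching. A team is *independent* if its members use independent random bits. Their programs may be different, and may be designed together.

The team moves first. It is *winning* if, in every winnable game of depth $d$ and against every opponent, it wins with probability at least $0.99$. Let $Q^*(d,n)$ be the least budget of a winning independent plurality team with at most $n$ members. All our lower bounds concern the first move, so they also hold for agents that remember earlier turns.

### 3.1 From Teams to Polynomials

The first lemma hides a small game inside a large one. Each label of the small game is buried so deep that an agent is exponentially unlikely to uncover many of them.

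**Lemma 1.** *Let $d=j+h$ and $\Lambda\in\{\lambda,\kappa\}$. There is a random map $\omega:\{0,1\}^{b^j}\to\{0,1\}^{b^d}$ with the following properties.*

1. *For every $z$, the nodes at depth $j$ of the game $\omega(z)$ have values $z$.*
2. *Take any agent with budget $Q$ and any integer $t\ge1$. Except with probability $\big(22Q/(t\Lambda^h)\big)^t$ over $\omega$ and the agent's random bits, its first vote in $\omega(z)$ is computed from $z$ by a decision tree of depth less than $t$.*
3. *For the choice $\Lambda=\kappa$, if $z$ is a Pearl random game independent of $\omega$, then $\omega(z)$ is a Pearl random game.*

The proof is in Appendix A. The second lemma, proved in Appendix B, passes from the outcome of an election to its expected margin.

**Lemma 2.** *If $S$ is a finite sum of independent random variables with values in $[-1,1]$ and $\Pr[S\ge1]\ge0.97$, then $\mathbb E[S]>0$.*

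Together, the lemmas turn a winning team into a polynomial of degree $O(\log n)$ whose sign evaluates the small game. The next theorem says when that is impossible.

**Theorem 1.** *For every fixed $b\ge2$ and all $k\ge2$,*

$$b^{k/2}\,2^{-O(\sqrt{k\log k})}\;\le\;\deg_\pm(T_k)\;\le\; b^{k/2}.$$

The proof is in Appendix C. Following Sherstov [20], it tracks rational approximations whose numerator and denominator have separate degrees. An induction that loses a constant at each level would lose a power of $b^k$. Our induction adds an entire tree with $B$ leaves in one step, and multiplies both degrees by $\Omega(\sqrt B)$. The new idea is that a low-degree denominator can force errors at only a few of these leaves, and a random solution tree is likely to miss all of them.

### 3.2 Team Formation and the Main Result

A *repertoire* of even depth $j$ prescribes a first move, a response to each reply, and so on for $j$ plies. It has $w=b^{j/2}$ end positions, and is *sound* if all of them have value $1$. Sound repertoires are solution trees, familiar from the analysis of alpha-beta search [8].

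Our team has one agent for each pair consisting of a repertoire and a *default move*. The agent evaluates its own $w$ end positions. If it finds the repertoire sound, it votes for the repertoire's first move. Otherwise it votes for its default. The defaults are balanced, so a single sound repertoire decides the election. The team has $2^{O(w)}$ members, and each needs only $O(w\lambda^{d-j})=O(\lambda^d/w^\gamma)$ inspections.

The main theorem says that no other independent plurality team achieves a better exponent.

**Theorem 2.** *For every $b\ge2$ there is a constant $C$ such that the following holds. Let $d\ge2$, $n\ge1$, $L=\min\{\log(2n),\sqrt N\}$ and $\ell=\log(4L)$. Then*

$$2^{-C\sqrt{\ell\log\ell}}\cdot\frac{\lambda^d}{L^\gamma}\;\le\;Q^*(d,n)\;\le\;C\cdot\frac{\lambda^d}{L^\gamma}.$$

*For $b=2$, moreover, $Q^*(d,n)=\Theta(\lambda^d/L^\gamma)$.*

The theorem also gives the cost of the margin assumed in [7]. Say that an agent has *edge $\alpha$* if, in every game with a unique winning first move, it ranks that move first with probability at least $\alpha$ more than any other move. A random draw of the agent's bias counts as part of its randomness. Assumption A3 of [7] with parameter $\alpha$ implies edge $\alpha^2$, by Lemma 1 of that paper.

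**Corollary 1.** *For $d\ge2$ and $0<\alpha\le1/2$, the least budget of an agent with edge $\alpha$ satisfies the bounds of Theorem 2 with $L=\min\{\log(1/\alpha),\sqrt N\}$, after adjusting $C$.*

Both statements are proved in Appendix D.

## 4 Random Games and Other Voting Rules

One might hope for a polynomial saving on typical games, with correlated agents, or with better use of the rankings. We first allow all three at once.

In a Pearl random game, a winning first move exists with probability $\xi>1/2$, and a move chosen without any search is winning with probability $1-\xi$. A single agent with budget $\lceil\kappa^d/\varepsilon\rceil$ comes within $\varepsilon$ of the first figure.

**Theorem 3.** *For every $b$ there is $C$ such that, for all $J$ and $\varepsilon>0$, there is $c>0$ with the following property. Let $n\ge2$ possibly correlated agents vote by a $J$-linear rule, with budget at most $c\,\kappa^d/(\log n)^C$. In a Pearl random game of depth $d\ge1$, their first move is winning with probability at most $1-\xi+\varepsilon$.*

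This covers all five rules tested in [7]. For worst-case games we can drop every assumption on the rule except anonymity.

**Theorem 4.** *For every $b$ there is $C$ such that, for $d\ge1$, every winning team of $n\ge2$ possibly correlated agents that uses an anonymous rule has budget at least $\lambda^d\,2^{-C\sqrt{\log n}}$.*

The proofs are in Appendices E and F. Anonymity matters here. If $n=b^j$ agents each evaluate a different node at depth $j$, and a referee backs up their answers through the tree, then a budget of $O(\lambda^{d-j}\log n)$ suffices. That is a polynomial saving.

## 5 Discussion

In the model studied here, diversity can replace strength, down to a budget of $O(\sqrt N)$ per agent. But the team must be exponentially large in a power of the saving. A designer who wants worst-case returns that are polynomial in the number of agents must let them communicate, or must use the identities of the voters.

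The model has limits. Real programs use heuristic knowledge, and real games have transpositions. Our lower bounds concern search alone, and we make no empirical claim about Go.

Two questions remain open. One is whether $\deg_\pm(T_k)=\Omega(b^{k/2})$ for every $b$, which would make Theorem 2 tight up to constants. The other is to find the exact savings in the settings of Theorems 3 and 4.

## References

[1] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

[2] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 1992.

[3] I. Diakonikolas, P. Raghavendra, R. Servedio, and L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM J. Comput.*, 2014.

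[4] A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 2012.

[5] J. Håstad and M. Goldmann. On the power of small-depth threshold circuits. *Computational Complexity*, 1991.

[6] T. S. Jayram, R. Kumar, and D. Sivakumar. Two applications of information complexity. *STOC*, 2003.

[7] A. X. Jiang, L. S. Marcolino, A. D. Procaccia, T. Sandholm, N. Shah, and M. Tambe. Diverse randomized agents vote to win. *NIPS*, 2014.

[8] D. Knuth and R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.

[9] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theor. Comput. Sci.*, 1997.

[10] T. Lee. A note on the sign degree of formulas. arXiv:0909.4607, 2009.

[11] L. S. Marcolino, A. X. Jiang, and M. Tambe. Multi-agent team formation: Diversity beats strength? *IJCAI*, 2013.

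[12] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[13] T. Obata, T. Sugiyama, K. Hoki, and T. Ito. Consultation algorithm for computer shogi: Move decisions by majority. *Computers and Games*, 2010.

[14] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

[15] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 1980.

[16] B. Rossman, R. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. *FOCS*, 2015.

[17] M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[18] M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.

[19] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

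[20] A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. *SIAM J. Comput.*, 2018.

[21] Y. Soejima, A. Kishimoto, and O. Watanabe. Evaluating root parallelization in Go. *IEEE Trans. Comput. Intell. AI in Games*, 2010.

[22] E. Steinmetz and M. Gini. More trees or larger trees: Parallelizing Monte Carlo tree search. *IEEE Trans. Games*, 2021.

[23] L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. *EC*, 2008.

## A Proof of Lemma 1

The map $\omega$ is a random projection in the sense of [16]. Using a random restriction to turn a degree bound into a size bound follows Krause and Pudlák [9].

A *starred tree* of height $h$ carries symbols from $\{0,1,*\}$, assigned from the top. The root gets $*$. Each internal node $v$ independently draws a nonempty set $Z_v$ of its children. Children in $Z_v$ get the negation of $v$'s symbol, where the negation of $*$ is $*$. All other children get $1$.

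- For $\Lambda=\lambda$, the set $Z_v$ is a uniformly random singleton.
- For $\Lambda=\kappa$, it contains each child independently with probability $1-\xi$, conditioned on being nonempty.

To *fill* the tree with a bit $y$, replace the stars at even depths by $y$ and those at odd depths by $1-y$. Each internal symbol is then the NAND of its children, so the root has value $y$.

Define $\omega(z)$ by placing independent starred trees at the nodes of depth $j$ and filling the $i$th with $z_i$. This gives property 1. For property 3, note that $b$ independent Bernoulli($\xi$) bits are all $1$ with probability $1-\xi$, and otherwise their zero set has the law of $Z_v$. By induction, every level from depth $j$ downward consists of independent Bernoulli($\xi$) values.

Property 2 needs two claims. The first uses the level-by-level counting method of [6].

**Claim 1.** *Suppose that a randomized algorithm reads leaf symbols of a starred tree and stops at the first star or earlier. If it makes $X$ reads in expectation, then it finds a star with probability $P\le4\Lambda^{-h}X$.*

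*Proof.* The case $h=0$ is trivial. Call a leaf *exposed* if it is read, and an internal node $v$ exposed if some member of $Z_v$ is exposed. The root is exposed exactly when a star is read.

Suppose that the algorithm's random bits and all sets $Z_v$ at depths at least $i$ are fixed. Then each read either returns a fixed symbol, or exposes a node at depth $i$ and reveals that node's symbol. So the algorithm acts as a deterministic procedure that reads nodes at depth $i$.

**Case $\Lambda=\lambda$.** Let $Y^i_c$ be the expected number of exposed nodes at depth $i$ with symbol $c$. Exposed nodes with symbol $0$ correspond bijectively to exposed parents with symbol $1$. Hence $Y^{i+1}_0=Y^i_1$.

Take a node $v$ at depth $i$, and fix all randomness except $Z_v$. Let $k$ be the number of children of $v$ that the procedure at depth $i+1$ would expose if all of them answered $1$. Then $v$ is exposed with probability $k/b$. If $v$ has symbol $0$, exactly $k$ of its children with symbol $1$ are exposed. Otherwise the expected number of such children is at least

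$$\sum_{r=1}^k\frac{b-r}{b}\ge\frac{b-1}{2}\cdot\frac kb .$$

Summing over $v$ gives

$$Y_1^{i+1}\ge b\,Y_0^i+\tfrac{b-1}{2}\,(Y_1^i+Y_*^i).$$

Put $W_i=Y_1^i+(b/\lambda)Y_0^i$. Then $W_1\ge\frac{b-1}{2}P$, and the equation for $\lambda$ gives $W_{i+1}\ge\lambda W_i$. Since $W_h\le(b/\lambda)X$, we get $P\le\frac{2b}{b-1}\lambda^{-h}X\le4\lambda^{-h}X$.

**Case $\Lambda=\kappa$.** Let $s=\lfloor\kappa^h/2\rfloor$, and let $P_s$ be the probability of finding a star within $s$ reads. Fill the tree with a Bernoulli($\xi$) bit, and run the algorithm for at most $s$ reads on the filled tree. This run agrees with the original one until it reads a leaf that was starred. So it exposes the root with probability $P_s$, and makes at most $X+sP_s$ reads in expectation.

Let $X_i$ be the expected number of nodes that this run exposes at depth $i$. The values at depth $i$ are independent Bernoulli($\xi$) bits, independent of the sets $Z_v$ at depths at least $i$. So the expected numbers of exposed ones and zeros there are $\xi X_i$ and $(1-\xi)X_i$.

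Every exposed internal node of value $1$ has an exposed child of value $0$. Hence $X_{i+1}\ge\kappa X_i$, and $\kappa^hP_s\le X+sP_s$. This gives $P_s\le2\kappa^{-h}X$. By Markov's inequality, $P\le P_s+X/(s+1)\le4\kappa^{-h}X$. $\square$

The second claim uses a supermartingale, in the spirit of Drucker's direct product theorem [4]. Let $a=4\Lambda^{-h}$.

**Claim 2.** *An algorithm that makes at most $Q$ adaptive reads in a collection of independent starred trees finds stars in at least $t$ of them with probability at most $(eaQ/t)^t$.*

*Proof.* We may assume $0<aQ<t$. Put $\theta=t/(aQ)$ and $y=1/(1+(\theta-1)a)$.

For a transcript $\tau$ of reads in one tree, let $V(\tau)=\theta$ if $\tau$ contains a star. Otherwise let $V(\tau)$ be the maximum of $\mathbb E[\theta^Fy^R\mid\tau]$ over continuations in that tree that stop at the first star or earlier. Here $F$ indicates that a star is found, and $R$ counts the further reads. Then $V\ge1$, and $V(\tau)\ge y\,\mathbb E[V(\tau')\mid\tau]$ whenever $\tau'$ extends $\tau$ by one read.

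We show that $V(\emptyset)=1$. Take any continuation, and halt it with probability $1-y$ before each read. It now finds a star with probability $\mathbb E[Fy^R]$, and its expected number of reads is $\frac{y}{1-y}(1-\mathbb E[y^R])$. Since $\frac y{1-y}=\frac1{(\theta-1)a}$, Claim 1 gives

$$(\theta-1)\,\mathbb E[Fy^R]\le1-\mathbb E[y^R],$$

which says that $\mathbb E[\theta^Fy^R]\le1$.

Conditioned on the algorithm's random bits and its transcript, the trees remain independent. Let $\tau_i$ be the transcript in tree $i$ after $k$ reads in total. Then $y^k\prod_iV(\tau_i)$ is a supermartingale starting at $1$. If $M$ is the final number of trees in which a star is found, it follows that $\mathbb E[\theta^M]\le y^{-Q}\le e^t$. Markov's inequality completes the proof. $\square$

Now fix $\omega$ and the agent's random bits. The agent is simulated by a decision tree that queries $z_i$ when the agent first reads a star in tree $i$. If this decision tree has depth at least $t$, then some sequence of $t$ answers leads it to make $t$ queries. For each fixed answer sequence, the agent is an algorithm of the kind in Claim 2. A union bound over the $2^t$ sequences bounds the probability by $(8eQ/(t\Lambda^h))^t$, and $8e<22$. $\square$

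## B Proof of Lemma 2

This is a fourth-moment argument. Suppose that $\mathbb E[S]\le0$. Let $Y=S-\mathbb E[S]$, with standard deviation $s$. Then

$$s\ge\mathbb E|Y|=2\,\mathbb E[Y_+]\ge1.94 .$$

The centered summands are bounded by $2$, so $\mathbb E[Y^4]\le3s^4+4s^2\le5s^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge s^3/\sqrt{\mathbb E[Y^4]}\ge s/\sqrt5>0.44\,s .$$

But $\Pr[Y<0]\le0.03$, so Cauchy–Schwarz gives $\mathbb E|Y|=2\,\mathbb E[Y_-]\le2s\sqrt{0.03}<0.35\,s$. This is a contradiction. $\square$

## C Proof of Theorem 1

For the upper bound, consider each possible shape of a solution tree with root value $1$. The indicator that its leaves have the required labels is a polynomial of degree $b^{\lfloor k/2\rfloor}$. Sum these indicators and subtract $1/2$.

For the lower bound, let $E,\Delta>0$ and $K>1$ be real. Call $f$ *$(E,\Delta,K)$-hard* if there are no polynomials $p,q$ with

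$$\deg p<E,\qquad \deg q<\Delta,\qquad q<\sigma_f\,p<Kq\ \text{ on every input}.\tag{1}$$

Note that (1) forces $q>0$. Hardness is preserved when any of the three parameters decreases.

Put $K_0=8b^2$. There is a constant $c_0>0$ such that

$$T_j\text{ is }(c_0b^{j/2},\,1,\,4K_0)\text{-hard for every }j.\tag{2}$$

Indeed, here $q$ is a constant, which we may scale to $1$. By the Weierstrass theorem, some fixed univariate polynomial maps $[-4K_0,-1]$ into $[0,\frac13]$ and $[1,4K_0]$ into $[\frac23,1]$. Compose it with $p$ and apply Fact 1.

### Part I: A probabilistic form of hardness

**Lemma 3.** *If $f$ is $(E,\Delta,K)$-hard, there are a random input $x$ and random bits $u,e$ with $f(x)=u\oplus e$ such that:*

1. *$u$ is uniform, and $\mathbb E[p(x)\mid u]$ is constant whenever $\deg p<E$;*
2. *$\Pr[e=1]=1/(K+1)$, and $\mathbb E[q(x)\mid e]$ is constant whenever $\deg q<\Delta$.*

*Proof.* Condition (1) is a homogeneous system of strict linear inequalities in the coefficients of $p$ and $q$. By Gordan's theorem, there are nonnegative weights $\alpha(x),\beta(x)$ of total mass $1$ such that

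$$\sum_x\Big(\alpha(x)\,(\sigma_fp-q)(x)+\beta(x)\,(Kq-\sigma_fp)(x)\Big)=0$$

for all $p,q$ of the stated degrees. Give the outcome $(x,e=0)$ probability $\alpha(x)$ and the outcome $(x,e=1)$ probability $\beta(x)$. Set $u=f(x)\oplus e$. Taking $q=0$, and then $p=0$, gives

$$\mathbb E[(2u-1)\,p]=0,\qquad \mathbb E[(1-e)\,q]=K\,\mathbb E[e\,q].\tag{3}$$

Constant polynomials in (3) give the laws of $u$ and $e$. The remaining assertions follow. $\square$

We think of $u$ as the intended value of $f(x)$, and of $e$ as an error flag.

Let $j\ge2$ be even, $B=b^j$ and $w=\sqrt B$. To study

$$F=T_j\circ f=T_j(f(x^1),\dots,f(x^B)),$$

take $B$ independent copies $(x^i,u_i,e_i)$ from Lemma 3. From now on $u$ and $e$ denote vectors, so that $F(x)=T_j(u\oplus e)$. For any $g>0$, the following hold.

- **(P1)** If $\deg p<gE$, then $\mathbb E[p\mid u]$ has degree less than $g$ in $u$.
- **(P2)** If $\deg q<g\Delta$, then $\mathbb E[q\mid e]$ has degree less than $g$ in $e$.
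- **(P3)** If $q\ge0$ and $\deg q<E$, then for every $u$ and every set $S$ of blocks,

$$\mathbb E\Big[q\prod_{i\in S}e_i\,\Big|\,u\Big]\le2^{|S|}\,\mathbb E\Big[q\prod_{i\in S}e_i\Big].$$

For (P1), the conditional expectation of a monomial factors over the blocks. A factor is constant unless the monomial has degree at least $E$ in that block, which happens in fewer than $g$ blocks. The proof of (P2) is the same. The same factorization shows that the left side of (P3) depends only on $(u_i)_{i\in S}$. It is nonnegative and $u$ is uniform, so it is at most $2^{|S|}$ times its mean.

### Part II: Two amplification steps

The first step increases the ratio $K$.

**Lemma 4.** *If $f$ is $(E,\Delta,K_0)$-hard and $\Delta\le E$, then $T_j\circ f$ is $(E,\Delta,2^w)$-hard.*

*Proof.* Suppose that $p,q$ witness the contrary, scaled so that $\mathbb E[q]=1$. By (P1) and (P2), $\mathbb E[q\mid u]=\mathbb E[q\mid e]=1$. Hence (P3) gives

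$$\mathbb E\Big[q\prod_{i\in S}e_i\,\Big|\,u\Big]\le(2/K_0)^{|S|}.$$

Condition on $u=(v,\dots,v)$ for a bit $v$. If $F(x)\ne v$, then all $w$ leaves of some solution tree of value $1-v$ have $e_i=1$. A union bound over the shapes gives

$$\eta:=\mathbb E\big[q\,\mathbb I[F\neq v]\mid u\big]\le b^{2w}(2/K_0)^w=4^{-w}.$$

Therefore $(2v-1)\,\mathbb E[p\mid u]\ge1-\eta-2^w\eta>0$. So $\mathbb E[p\mid u]$ takes both signs, although it is constant by (P1). $\square$

The second step increases both degrees. Let $c=\min\{c_0,\,1/(8(K_0+1))\}$.

**Lemma 5.** *Suppose that $g:=cw\ge1$. If $f$ is $(E,\Delta,4B)$-hard, then $T_j\circ f$ is $(gE,\ \min\{E,g\Delta\},\ K_0)$-hard.*

*Proof.* Suppose that $p,q$ witness the contrary, scaled so that $\mathbb E[q]=1$. By (P1), $\mathbb E[q\mid u]=1$. Write $|e|=\sum_ie_i$.

**Step 1: reweighting by $q$ creates few errors.** We show that

$$\mathbb E\big[q\cdot|e|\big]\le2g.\tag{4}$$

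Let $r=\lceil g\rceil-1<B$. By (P2) and symmetrization [12], the nonnegative function $H(s)=\mathbb E[q\mid |e|=s]$ agrees on $\{0,\dots,B\}$ with a polynomial of degree at most $r$. For $s>r$, Lagrange interpolation gives

$$H(s)=\sum_{k=0}^r(-1)^{r-k}\binom sk\binom{s-k-1}{r-k}H(k)\le\sum_{k=0}^r\binom sk2^{s-k}H(k).$$

The numbers $\pi(s)=\Pr[|e|=s]\,H(s)$ form a probability distribution, and $\Pr[|e|=s]$ is proportional to $\binom Bs(4B)^{-s}$. Also,

$$\binom Bs\binom sk=\binom Bk\binom{B-k}{s-k}\le\binom Bk\frac{B^{s-k}}{(s-k)!}.$$

Combining these facts, for $s>r$,

$$\pi(s)\le\sum_{k=0}^r\pi(k)\,\frac{2^{-(s-k)}}{(s-k)!}.$$

Consequently,

$$\sum_{s>r}(s-r)\,\pi(s)\le\sum_{m\ge1}\frac{m\,2^{-m}}{m!}=\tfrac12\exp(\tfrac12)<1 .$$

So $\mathbb E[q\cdot|e|]=\sum_ss\,\pi(s)\le r+1\le2g$, which is (4).

**Step 2: a random solution tree avoids the errors.** Let $P(u)=\mathbb E[p\mid u]$, which has degree less than $g$ by (P1). Fix $u$, and let $S$ be the leaf set of any solution tree for $u$. If $e$ vanishes on $S$, then $F(x)=T_j(u)$. So (P3) gives

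$$\mathbb E\big[q\,\mathbb I[F(x)\ne T_j(u)]\mid u\big]\le2\sum_{i\in S}\mathbb E[q\,e_i].$$

The quantity $\sigma_{T_j}(u)\,p(x)$ always lies between $-K_0q(x)$ and $K_0q(x)$, and it exceeds $q(x)$ when $F(x)=T_j(u)$. Hence

$$1-2(K_0+1)\sum_{i\in S}\mathbb E[q\,e_i]\;\le\;\sigma_{T_j}(u)\,P(u)\;\le\;K_0.\tag{5}$$

Let $\tau$ be a uniformly random automorphism of the rooted tree, and put $\bar P(u)=\mathbb E_\tau[P(\tau u)]$. The set $\tau S$ is the leaf set of a solution tree for $\tau u$. It contains each leaf with probability $w/B=1/w$. Averaging (5) over $\tau$ and using (4) yields

$$\frac12\le1-\frac{4(K_0+1)g}{w}\le\sigma_{T_j}(u)\,\bar P(u)\le K_0\qquad\text{for every }u.$$

Since $\deg\bar P<g\le c_0w$, the pair $(\bar P,\frac13)$ contradicts (2). $\square$

### Part III: Threshold degree

The next lemma is a variant of Sherstov's theorem on conjunctions [19]. We give a direct proof.

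**Lemma 6.** *If $f$ is $(\Delta,\Delta,7)$-hard, then $f(x)\wedge f(x')$ has threshold degree at least $\Delta$.*

*Proof.* Take a single copy from Lemma 3. On polynomials of degree less than $\Delta$, define linear functionals

$$\alpha_v(p)=\mathbb E\big[p\,\mathbb I[f=v,\,e=0]\big],\qquad\beta_v(p)=\mathbb E\big[p\,\mathbb I[f=v,\,e=1]\big].$$

Equation (3) says that $\alpha_1+\beta_0=\alpha_0+\beta_1$ and $\alpha_0+\alpha_1=7(\beta_0+\beta_1)$. Put $\mu_s=(7-s)\beta_0+(7+s)\beta_1$. Then

$$\mu_{-7}=14\beta_0,\qquad\mu_{-1}=2\alpha_0,\qquad\mu_1=2\alpha_1,\qquad\mu_7=14\beta_1,$$

and $\mu_1(1)>0$.

Suppose that a polynomial $P$ of degree less than $\Delta$ sign-represents the conjunction. Let $R(s,s')=(\mu_s\otimes\mu_{s'})(P)$. This function is affine in each argument, so

$$9R(1,1)=3R(7,-1)+3R(-1,7)+R(-7,-7)+2R(-1,-1),$$

as one checks on the functions $1$, $s$, $s'$ and $ss'$. The left side is positive. Every term on the right integrates $P$ against a nonnegative measure on inputs where the conjunction is false. The right side is therefore at most zero, a contradiction. $\square$

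We can now finish the proof of Theorem 1. Choose an even $j$ with $g=cb^{j/2}\ge1$. Let $j'$ be the least positive even integer with $2^{b^{j'/2}}\ge4b^j$, so that $j'=O(\log j)$.

By (2), $T_j$ is $(g,1,K_0)$-hard. Suppose that $T_m$ is $(g^i,g^{i-1},K_0)$-hard. By Lemma 4, $T_{m+j'}$ is $(g^i,g^{i-1},4b^j)$-hard. By Lemma 5, $T_{m+j'+j}$ is then $(g^{i+1},g^i,K_0)$-hard.

So for each $i\ge1$, some $T_m$ with $m\le i(j+j')$ is $(g^i,g^{i-1},K_0)$-hard. The negation of $T_m\wedge T_m$ is a projection of $T_{m+1}$. Lemma 6 therefore gives $D_k\ge g^{i-1}$ whenever $k>i(j+j')$.

For large $k$, take $j=\Theta(\sqrt{k\log k})$ and $i=\lfloor(k-1)/(j+j')\rfloor$. Then

$$\log_bD_k\ge(i-1)\Big(\frac j2-O(1)\Big)\ge\frac k2-O\Big(j+\frac{k\log j}{j}\Big)=\frac k2-O(\sqrt{k\log k}).$$

Bounded values of $k$ are covered by $D_k\ge1$. $\square$

## D Proof of Theorem 2

**Upper bound.** Let $j\le d$ be even and $w=b^{j/2}$. There are $R\le b^w$ repertoires of depth $j$. Form the team of $bR$ agents from Section 3.2, with budget $\lceil400\,bw\lambda^{d-j}\rceil$. At the team's turn $i=0,1,\dots$, each agent acts as follows, using fresh random bits.

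- If $2i<j$, it applies the first $j-2i$ plies of its repertoire to the current position and evaluates the end positions by randomized alpha-beta search. If all have value $1$, it votes for the repertoire's first move.
- If $2i\ge j$, it runs randomized alpha-beta search from the current position and votes for the winning move found.
- If the search exhausts the budget or certifies no move, it votes for its default.

Since $\lambda^2\ge b$, an uninterrupted search at turn $i$ makes at most $2wb^{-i}\lambda^{d-j}$ inspections in expectation.

Suppose that the current position has value $1$. If $2i<j$, some repertoire has a sound truncation, and we consider its $b$ agents. Otherwise we consider the $b$ agents of any repertoire. By Markov's inequality, all of them finish except with probability $b^{-i}/200$.

When they all finish, every losing move receives at most $R-1$ votes. It receives only default votes, and one of its $R$ default voters has voted for a winning move. The plurality winner receives at least $R$ votes, so it is a winning move. Summing over turns, the team loses with probability at most $0.01$.

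Choose the largest even $j\le d$ with $b^{w+1}\le n$. If there is none, use $j=0$ and a single agent. In either case $w=\Omega(L)$. Since $\lambda^j=w^{1+\gamma}$, the budget is $O(\lambda^d/L^\gamma)$.

**A game with one winning move.** For $u\in\{0,1\}^{b^k}$, define a game $z(u)$ of depth $k+2$ as follows.

- The root's first child has $b$ copies of $u$ below it, so its value is $1-T_k(u)$.
- The second child carries the projection of $T_{k+1}$ from Section 2.1, so its value is $T_k(u)$.
- All other children have constant labels that give them value $1$.

Every label of $z(u)$ is a constant or a literal of $u$. The unique winning move is move 1 if $T_k(u)=1$, and move 2 otherwise.

**Lower bound.** Take a winning independent plurality team with at most $n$ members and budget $Q$. Let $k$ be the least integer in $[0,d-2]$ with $D_k\ge\log n+10$. If there is none, let $k=d-2$. Put $h=d-k-2$ and $t=D_k$. We claim that

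$$Q>t\lambda^h/44.\tag{6}$$

Suppose not. If $t\ge\log n+10$, apply Lemma 1 with $j=k+2$ and $\Lambda=\lambda$. The agents' exceptional probabilities sum to at most $n2^{-t}<0.001$. Fix an $\omega$ for which the sum of their conditional probabilities is also below $0.001$. Modify each agent to cast a fixed vote when its own random bits are exceptional. If instead $t<\log n+10$, then $h=0$ and $Q<t$. In that case take $\omega$ to be the identity and change nothing.

In both cases we obtain independent agents, each a distribution over decision trees of depth less than $t$ in $u$. A losing first move is fatal against a perfect opponent. So for every $u$, these agents select the winning move of $\omega(z(u))$ with probability at least $0.989$.

Let $S(u)$ be the number of votes for move 1 minus the number for move 2. When $S(u)\le0$, move 1 is selected with probability at most $1/2$. So if $T_k(u)=1$, then $\Pr[S(u)\ge1]\ge0.978$, and Lemma 2 gives $\mathbb E[S(u)]>0$. Symmetrically, $\mathbb E[S(u)]<0$ if $T_k(u)=0$. But $\mathbb E[S(u)]$ is a polynomial in $u$ of degree less than $D_k$. This contradiction proves (6).

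Next we show that

$$k=O(\ell)\qquad\text{and}\qquad b^{k/2}\le L\,2^{O(\sqrt{\ell\log\ell})}.\tag{7}$$

This is immediate if $L=\sqrt N$ or $k\le2$. Otherwise the choice of $k$ gives $D_{k-1}<\log n+10\le10L$, and (7) follows from Theorem 1.

Since $\lambda^k=(b^{k/2})^{1+\gamma}$, inequalities (6) and (7) and Theorem 1 give

$$Q\ge\frac{\lambda^d}{44\lambda^2}\cdot\frac{D_k}{b^{k/2}}\cdot\frac1{(b^{k/2})^\gamma}\ge\frac{\lambda^d}{L^\gamma}\,2^{-O(\sqrt{\ell\log\ell})}.$$

For $b=2$, the identity $y\oplus y'=(y\wedge\neg y')\vee(\neg y\wedge y')$ shows inductively that parity on $2^i$ bits and its negation are projections of $T_{2i}$. Hence $D_k\ge2^{\lfloor k/2\rfloor}$. Using this in place of Theorem 1 loses only constant factors. $\square$

**Proof of Corollary 1.** By Hoeffding's inequality, $O(\alpha^{-2})$ independent runs of an agent with edge $\alpha$ elect a unique winning first move with probability $0.99$. The lower bound above used nothing else about the team.

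Conversely, build the upper-bound team with $n=\lfloor0.99/\alpha\rfloor$, and pick a member uniformly at random. If the team is a single agent, its edge is at least $0.98$. Otherwise the unique winning move keeps all $R$ of its default votes, while each losing move receives at most $R-0.99$ votes in expectation. The edge is then at least $0.99/n\ge\alpha$. $\square$

## E Proof of Theorem 3

We may assume $\varepsilon<1$ and $J\ge1$. Put

$$\eta=\frac{\varepsilon}{2b+1},\qquad t=\lceil\log(n/\eta)\rceil,\qquad m=\lceil(16Jt/\eta)^2\rceil .$$

Let $z$ consist of independent Bernoulli($\xi$) bits, and obtain $z'$ by resampling each bit independently with probability $1/m$. The operator $Uf(z)=\mathbb E[f(z')\mid z]$ is self-adjoint, with eigenvalues in $[0,1]$.

**The value of the game is sensitive to noise.** Let $s_k=\Pr[T_k(z)=0,\,T_k(z')=1]$ and $s^*=\xi(1-\xi)$. The covariance of $T_k(z)$ and $T_k(z')$ is $s^*-s_k$. We have $s_0=s^*/m$ and $s_{k+1}=\varphi(s_k)$, where

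$$\varphi(s)=\xi^b-(\xi-s)^b .$$

This function is increasing and strictly concave on $[0,\xi]$, and it fixes $0$ and $s^*$. So $s_k$ grows by at least a constant factor greater than $1$ at each step until it exceeds $s^*/2$. It then converges to $s^*$ at least as fast as the orbit of $s^*/2$. Hence there is $k=O(\log m)+O_\eta(1)$ with $s^*-s_k\le\eta^2$.

**The outcome of the vote is stable.** We have $\kappa^{k+1}=O_{J,\varepsilon}((\log n)^C)$, with $C$ depending only on $b$. So we can choose $c$ such that the hypothesis implies $Q\le\kappa^{d-k-1}/44$. If $d<k+1$, this forces $Q=0$, and the theorem is immediate.

Otherwise apply Lemma 1 with $j=k+1$ and $\Lambda=\kappa$. Except with probability $n2^{-t}\le\eta$, every vote is a decision tree of depth less than $t$ in $z$. Fix $\omega$ and all the agents' random bits so that this holds. Let $g_a(z)$ be the probability that the rule selects move $a$. It is determined by $2J$ indicators of the form $\mathbb I[p(z)\ge0]$ with $\deg p\le t$.

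Each such indicator differs between $z$ and $z'$ with probability at most $8t/\sqrt m$. This follows by a standard reduction (see [3]). Draw two independent inputs, and assign each coordinate to one of $m$ random buckets. Let a point of $\{0,1\}^m$ choose which input supplies each bucket. Then $p$ has degree at most $t$ as a function of that point, and the endpoints of a uniformly random edge of the cube give a pair distributed as $(z,z')$. Fact 2 now applies. Consequently,

$$\mathbb E|g_a(z)-g_a(z')|\le16Jt/\sqrt m\le\eta .$$

**The two are almost uncorrelated.** Let $f_a(z)$ be the indicator that move $a$ is winning, minus its mean $1-\xi$. Then $|f_a|\le1$ and

$$\|Uf_a\|_2^2\le\langle f_a,Uf_a\rangle=s^*-s_k\le\eta^2 .$$

Thus

$$\langle g_a,f_a\rangle=\langle g_a-Ug_a,f_a\rangle+\langle g_a,Uf_a\rangle\le2\eta .$$

Summing over $a$ and adding the exceptional probability, the selected move is winning with probability at most $1-\xi+(2b+1)\eta=1-\xi+\varepsilon$. $\square$

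## F Proof of Theorem 4

We combine Lemma 1 with the protocol of Håstad and Goldmann [5]. Let $t=\lceil\sqrt{\log n}\rceil+1$. Let $m$ be the least power of two exceeding $A\,4^t\,t\log n$, for a sufficiently large constant $A$.

The function in Fact 3 has an AND/OR formula over literals with fan-in two and depth $O(\log m+\log t)=O(t)$. Both AND and OR of two bits are projections of $T_2$. So this function is a projection of $T_k$ for some $k=O(t)$.

Put $h=d-k-2$. If $h<0$, the theorem follows from $Q\ge1$. Otherwise suppose that $Q\le\lambda^h2^{-t-10}$, and apply Lemma 1 with $\Lambda=\lambda$. The probability that some agent is exceptional is at most $n2^{-t^2-5t}<0.001$.

The $t$ parties use public randomness to draw $\omega$ and all the agents' random bits. They consider the game $\omega(z(u))$ of Appendix D, where $u$ is obtained from their input by the projection above. If some agent is exceptional, they answer arbitrarily.

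Otherwise each root-to-leaf path of each agent's decision tree involves fewer than $t$ input bits. Each bit is hidden from only one party, so some party sees all the bits on the path. Assign the path to the first such party. For each of the $b!$ rankings, every party announces how many of its paths are followed on the actual input and end in that ranking.

These $O(t\log n)$ bits determine the multiset of votes. The parties apply the anonymous rule and output $1$ if it selects move 1. They are correct with probability at least $0.989$, which contradicts Fact 3 for large $A$. Therefore

$$Q>\lambda^{d-k-2}\,2^{-t-10}=\lambda^d\,2^{-O(\sqrt{\log n})}.\qquad\square$$
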